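\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,fullpage}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{problem}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\fopt}{f_{\mathrm{opt}}}
\newcommand{\xopt}{x_{\mathrm{opt}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\begin{document}
\title{Tight Limits of Data and Solution Perturbation for\\
Differentially Private Piecewise Affine Optimization}
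\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple way to minimize a maximum of $m$ affine functions of $d$ variables
with private offsets is to add data-independent noise to the offsets, call a
non-private solver once, and post-process its answer. This class contains both
Laplace mechanisms of Han, Topcu, and Pappas. The paper determines, up to
absolute constants, the best expected suboptimality that the class can
guarantee uniformly over all slopes and polyhedral (possibly unbounded)
constraint sets. For offsets of sensitivity $b_{\max}$, $m>d\geq2$,
$0<\epsilon\leq1$, and $0\leq\delta\leq\epsilon^{2}/(30d)$, the answer under
$(\epsilon,\delta)$-differential privacy is
\[
\frac{b_{\max}}{\epsilon}\,\min\Bigl\{d,\sqrt{d\log(1/\delta)}\Bigr\}\,
\log\Bigl(1+\frac{m}{d}\Bigr).
\]
The lower bound allows arbitrarily correlated noise tailored to the slopes, and
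arbitrary post-processing of the minimizer, the optimal value, the active set,
and the noise. In particular, with only two variables the class can be worse
than the exponential mechanism by a factor of order $\log m$. Two explicit
noise distributions give the matching upper bound.
\end{abstract}

\section{Introduction}

An operator who computes decisions from user data usually has an optimization
solver in place before privacy becomes a requirement. The least intrusive way
to add differential privacy~\cite{dmns} is then to keep the solver and to
randomize what goes into it or what comes out of it. It is useful to know
whether a sufficiently good choice of noise makes this approach as accurate as
a mechanism designed from scratch.

Han, Topcu, and Pappas~\cite{htp} studied private minimization of
$f(x)=\max_{i\leq m}\{a_{i}^{T}x+b_{i}\}$ over a polyhedron in $\R^{d}$. The
slopes are public, and one user can change every offset $b_{i}$ by up to
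$b_{\max}$. Two of their four mechanisms keep the solver. The first perturbs
the data, with noise of order $mb_{\max}/\epsilon$ per entry. The second
perturbs the solution, with noise proportional to its sensitivity, which is not
bounded in terms of $d$ and $m$. They also consider a private subgradient
method and the exponential mechanism~\cite{mt}. The latter requires sampling
from a log-concave density, but its expected suboptimality is at most
$2db_{\max}/\epsilon$ for every $m$ (cf.~\cite{kv,bst}).

The best noise for publishing the entire vector $b$ is now understood. Write
\[
\kappa_{n}=\min\bigl\{n,\sqrt{n\log(1/\delta)}\bigr\},
\qquad\text{with }\kappa_{n}=n\text{ when }\delta=0.
\]
For small $\delta$, the optimal maximum error is of order
$\kappa_{m}b_{\max}/\epsilon$. This is the outcome of work by Hardt and
Talwar~\cite{ht}, Bun et al.~\cite{buv}, Steinke and Ullman~\cite{su16}, Dagan
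and Kur~\cite{dk}, and Ghazi et al.~\cite{gkm}. These results place the
worst-case suboptimality of perturbing and solving between the orders
$\kappa_{d}b_{\max}/\epsilon$ and $\kappa_{m}b_{\max}/\epsilon$. The gap is wide
when there are many more affine functions than variables.

Several other works are related. Mu\~noz Medina et al.~\cite{msvv} and
Benvenuti et al.~\cite{bbdh} privatize the constraints of an optimization
problem while preserving feasibility. Hsu et al.~\cite{hrru} solve linear
programs with private offsets by an iterative method whose error depends on the
width of the program. Kaplan et al.~\cite{kmmst} and Ene et al.~\cite{ennv}
treat a different model, in which a user owns a whole constraint. Keeping the
perturbed data secret is known to reduce the noise needed for report noisy
max~\cite{dr}, top-$k$ selection~\cite{durfee}, and spanning
trees~\cite{prwz}. Perturbation followed by exact optimization is also used for
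matching under metric privacy~\cite{hnr} and for discrete risk
minimization~\cite{nrvw}. Menart and Nikolov~\cite{mn} prove lower bounds for
another restricted class of optimizers, those with a private gradient oracle.
The lower bound closest in form to ours is that of Steinke and
Ullman~\cite{su17} for selecting $k$ of $m$ items, which contains a factor
$\log(m/k)$. It holds for all mechanisms. No bound for all mechanisms can grow
without limit in $m$ in the present problem, because the error of the
exponential mechanism does not.

This paper considers \emph{single-solve mechanisms}. Such a mechanism adds a
data-independent random vector to $b$, solves the perturbed problem once, and
applies any function to the solver's answer and its own randomness. Only the
final output has to be private.

The main result is an explicit problem, without inequality constraints, on
which every private single-solve mechanism has worst-case expected
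suboptimality $\Omega(\kappa_{d}\log(1+m/d)\,b_{\max}/\epsilon)$. It holds for
$m>d\geq2$, $\epsilon\leq1$, and $\delta\leq\epsilon^{2}/(30d)$. The proof
arranges nearly parallel affine functions in a binary tree. Privacy forces the
largest noise in a subtree to grow at each level, whereas accuracy forces it to
stay bounded. We also construct noise distributions that attain this order on
every problem. Thus the dependence on $m$ in data perturbation can be improved
from polynomial to logarithmic, and no further. To our knowledge, neither bound
was previously known for this problem.

\section{Problem statement}

\subsection{Differential privacy}

A database is a vector $b\in\R^{m}$. Following~\cite{htp}, two databases are
\emph{adjacent} if $\norm{b-b'}_{\infty}\leq b_{\max}$. All sets and maps are
assumed measurable, and $\log$ is the natural logarithm.

\begin{defn}[Differential privacy~\cite{dmns,dr}]
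A randomized mechanism $M$ is $(\epsilon,\delta)$-differentially private if
\[
\Pb(M(b)\in\cR)\leq e^{\epsilon}\,\Pb(M(b')\in\cR)+\delta
\]
for every set $\cR$ of outputs and all adjacent $b,b'$. The case $\delta=0$,
which is the one treated in~\cite{htp}, is called $\epsilon$-differential
privacy.
\end{defn}

\subsection{Problem statement}

The public data are slopes $a_{1},\dots,a_{m}\in\R^{d}$ and a nonempty
polyhedron $\cP\subseteq\R^{d}$, which may be unbounded. The optimization
problem is
\begin{equation}
\underset{x}{\mathrm{min.}}\quad f(x,b)=\max_{i=1,\dots,m}\{a_{i}^{T}x+b_{i}\}
\qquad\mathrm{s.t.}\quad x\in\cP.\label{eq:problem}
\end{equation}
We call the $m$ affine functions \emph{pieces}. We assume that the optimal
value $\fopt(b)$ is finite, in which case it is attained. This assumption does
not depend on $b$. The worst-case expected suboptimality of a mechanism with
outputs in $\cP$ is
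\[
\err(M)=\sup_{b\in\R^{m}}\E\bigl[f(M(b),b)-\fopt(b)\bigr].
\]

For offsets $c$, the answer of the solver is $\Sol(c)=(\hat{x},\hat{t},I)$.
Here $\hat{x}$ is the minimizer of $f(\cdot,c)$ over $\cP$ of least Euclidean
norm, $\hat{t}=\fopt(c)$, and $I=\{i:a_{i}^{T}\hat{x}+c_{i}=\hat{t}\}$ is the
active set.

\begin{defn}[Single-solve mechanism]\label{def:single}
A mechanism is \emph{single-solve} if it has the form
\[
M(b)=\Phi\bigl(\Sol(b+w(\omega)),\,\omega\bigr),
\]
where $\omega$ is a random seed, $w(\omega)\in\R^{m}$, and $\Phi$ takes values
in $\cP$. The distribution of $\omega$ and the maps $w$ and $\Phi$ may depend
on the public data and on $\epsilon,\delta,b_{\max}$, but not on $b$.
\end{defn}

\begin{problem}\label{prob:main}
Determine the order of
\[
\mathcal{E}(d,m,\epsilon,\delta)=\sup_{\{a_{i}\},\,\cP}\ \inf_{M}\ \err(M),
\]
where $M$ ranges over the $(\epsilon,\delta)$-differentially private
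single-solve mechanisms.
\end{problem}

Rescaling $x$, $\cP$, $b$, and $w$ by a common factor rescales the
suboptimality by that factor. We therefore set $b_{\max}=1$ in all lemmas,
algorithms, and proofs, and restore it in the theorems.

\subsection{Examples of single-solve mechanisms}

\begin{example}[Data perturbation]
Let $\Phi$ return $\hat{x}$. The Laplace mechanism on the problem data
in~\cite{htp} is of this kind. If $\xopt$ is a minimizer for $b$, then
$f(\hat{x},b)+\min_{i}w_{i}\leq f(\hat{x},b+w)\leq f(\xopt,b+w)$, and so
\begin{equation}
f(\hat{x},b)-\fopt(b)\leq\max_{i}w_{i}-\min_{i}w_{i}.\label{eq:range}
\end{equation}
\end{example}

\begin{example}[Solution perturbation]
Let $w=0$, and let $\Phi$ add noise to $\hat{x}$ and project onto $\cP$. Apart
from the projection, this is the Laplace mechanism on the problem solution
in~\cite{htp}.
\end{example}

\begin{example}[Noise adapted to the active set]
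The pair $(\hat{x},I)$ determines the set of optimal dual multipliers.
Together with $\hat{t}$ and $\omega$, it also determines the true offsets
$b_{i}$ for $i\in I$. A single-solve mechanism may therefore remove the noise
from the active pieces, recompute the corresponding vertex, and add fresh noise
shaped by the active slopes.
\end{example}

\section{Useful tools}

This section collects the facts used later. The first is \emph{group
privacy}~\cite{dr}. Let $g$ be a positive integer and
$\norm{b-b'}_{\infty}\leq g$. Applying the definition $g$ times gives
\begin{equation}
\Pb(M(b)\in\cR)\leq e^{g\epsilon}\,\Pb(M(b')\in\cR)
+e^{g\epsilon}\delta/\epsilon.\label{eq:group}
\end{equation}

The next lemma says that a private mechanism cannot recover the signs of many
numbers. It is a version of the fingerprinting bounds of~\cite{buv,dssuv,su16}.
We include a proof of the exact form that we need.

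\begin{lem}\label{lem:sign}
Let $n\geq1$, $0<\epsilon\leq1$, and $0\leq\delta\leq\epsilon^{2}/(60n)$. There
is a number $s\geq\kappa_{n}/(2500\epsilon)$ with the following property. For
every $(\epsilon,\delta)$-differentially private mechanism
$Q\colon\R^{n}\to\{-1,1\}^{n}$, some $\theta\in[-3s,3s]^{n}$ satisfies
\[
\frac{1}{n}\sum_{k=1}^{n}\Pb\bigl(\theta_{k}Q_{k}(\theta)\leq-s\bigr)
\geq\frac{1}{20}.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:sign}.
\end{proof}

Our benchmark is the exponential mechanism $M_{E}$, whose density on $\cP$ (with
respect to Lebesgue measure on its affine hull) is proportional to
$\exp(-\epsilon f(x,b)/2)$. It is $\epsilon$-differentially
private~\cite{mt,htp}. The following bound is standard (cf.~\cite{kv,bst}).

\begin{lem}\label{lem:exp}
If $f(\cdot,b)$ has bounded sublevel sets in $\cP$, then
$\err(M_{E})\leq2d/\epsilon$.
\end{lem}
\begin{proof}
Passing to the affine hull, assume that $\cP$ has dimension $d$. Let
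$Z(\beta)=\int_{\cP}e^{-\beta(f-\fopt)}dx$ and substitute $x=\xopt+v/\beta$.
By convexity, the domain of $v$ grows with $\beta$, and
$\beta(f(\xopt+v/\beta)-\fopt)$ is nonincreasing in $\beta$. Hence
$\beta^{d}Z(\beta)$ is nondecreasing, and
$\E[f-\fopt]=-Z'(\beta)/Z(\beta)\leq d/\beta$. Take $\beta=\epsilon/2$.
\end{proof}

Finally, the solver does not see inactive pieces.

\begin{lem}\label{lem:local}
Let $\Sol(c)=(\hat{x},\hat{t},I)$.
\begin{enumerate}
\item[(i)] If $c'_{i}=c_{i}$ for $i\in I$ and $a_{j}^{T}\hat{x}+c'_{j}<\hat{t}$
for $j\notin I$, then $\Sol(c')=\Sol(c)$.
\item[(ii)] For Lebesgue-almost every $c\in\R^{m}$, we have $|I|\leq d+1$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The functions $f(\cdot,c)$ and $f(\cdot,c')$ agree near $\hat{x}$. Suppose
that some $x\in\cP$ is better than $\hat{x}$ for $c'$, meaning that it has a
smaller value, or the same value and a smaller norm. By convexity, so is every
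point of the segment $(\hat{x},x]$. The points near $\hat{x}$ are then also
better for $c$, which is a contradiction.

(ii) The subvector $c_{I}$ lies in the subspace
$\{(t-a_{i}^{T}x)_{i\in I}:t\in\R,\ x\in\R^{d}\}$ of $\R^{I}$. For each of the
finitely many sets $I$ with $|I|>d+1$, this subspace has measure zero.
\end{proof}

\section{A lower bound for single-solve mechanisms}\label{sec:lower}

This section proves the main result of the paper.

\begin{thm}\label{thm:lower}
There is an absolute constant $c_{0}>0$ such that the following holds. For all
$m>d\geq2$, there are slopes $a_{1},\dots,a_{m}\in[-1,1]^{d}$ and a linear
subspace $\cP$ (equal to $\R^{d}$ when $d$ is even) on which $f$ has bounded
sublevel sets, such that for all $0<\epsilon\leq1$ and
$0\leq\delta\leq\epsilon^{2}/(30d)$, every $(\epsilon,\delta)$-differentially
private single-solve mechanism satisfies
\[
\err(M)\geq c_{0}\,\frac{b_{\max}}{\epsilon}\,\kappa_{d}
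\log\Bigl(1+\frac{m}{d}\Bigr).
\]
\end{thm}

\subsection{The hard problem}

Let $n=\lfloor d/2\rfloor$. The variables are $(y_{k},z_{k})$ for
$k=1,\dots,n$. If $d$ is odd, $\cP$ fixes the remaining coordinate at zero, and
there are no other constraints. Let $L\geq1$ be an integer, $N=2^{L}$, and
$\eta=1/(64nL)$. \emph{Block} $k$ consists of the following pieces, each of the
form $z_{k}+\gamma y_{k}$ plus an offset:
\begin{itemize}
\item a \emph{right wall} with $\gamma=1$ and a \emph{left wall} with
$\gamma=-1$;
\item $N$ \emph{leaves}, with $\gamma_{j}=\eta j/N$ for $j=1,\dots,N$.
\end{itemize}
In addition, there are $N$ \emph{selectors}, with linear parts
\[
-\frac{1}{n}\sum_{k=1}^{n}(z_{k}+\sigma y_{k}),\qquad
\sigma\in\Bigl\{\frac12\Bigr\}\cup
\Bigl\{\frac{\eta(j+1/2)}{N}:j=1,\dots,N-1\Bigr\}.
\]
This gives $n(N+2)+N$ pieces. If $m$ is larger, we pad the list with copies of
any piece.

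It is convenient to allow the offset $-\infty$. We call such a piece
\emph{off}, and the other pieces \emph{on}. A database is \emph{admissible} if
the padding is off, exactly one selector $\sigma$ is on, and every block has an
on piece with $\gamma<\sigma$ and an on piece with $\gamma>\sigma$. Its
\emph{block functions} are
\[
\varphi_{k}(y)=\max_{i\text{ on in block }k}\{(\gamma_{i}-\sigma)y+b_{i}\},
\qquad y\in\R.
\]
Each has slopes of both signs and no zero slope, so it has a unique minimizer.
At that point the largest increasing piece equals the largest decreasing piece.

\begin{lem}\label{lem:blocks}
For an admissible $b$, the function $f(\cdot,b)$ has a unique minimizer. Its
coordinate $y_{k}$ is the minimizer of $\varphi_{k}$, and every block contains
an active piece. Moreover, every $x=(y,z)$ satisfies
\begin{equation}
f(x,b)-\fopt(b)\geq\frac{1}{2n}\sum_{k=1}^{n}
\bigl(\varphi_{k}(y_{k})-\min\varphi_{k}\bigr).\label{eq:blocks}
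\end{equation}
\end{lem}
\begin{proof}
Put $u_{k}=z_{k}+\sigma y_{k}$, and let $b_{\sigma}$ be the offset of the
selector. Then $f$ is the maximum of the $n$ numbers $u_{k}+\varphi_{k}(y_{k})$
and the number $b_{\sigma}-\frac1n\sum_{k}u_{k}$. Averaging with weights
$1/(2n)$ and $1/2$, respectively, gives
\[
f(x,b)\geq\frac{b_{\sigma}}{2}+\frac{1}{2n}\sum_{k}\varphi_{k}(y_{k}).
\]
Equality holds exactly when the $n+1$ numbers coincide. For each $y$, this
happens for exactly one $u$. All claims follow.
\end{proof}

The same formulas show that $f(\cdot,b)$ has bounded sublevel sets: a bound on
$f$ bounds $y$, and then $u$. Turning more pieces on only increases $f$, so
this holds for every $b\in\R^{m}$ as well.

Fix an $(\epsilon,\delta)$-differentially private single-solve mechanism $M$,
and assume that $\alpha=\err(M)$ is finite. We make two reductions.

\paragraph{Extension to admissible databases}
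If $b$ is admissible, then so is $b+w$, and the formula in
Definition~\ref{def:single} defines $M(b)$. Lemma~\ref{lem:local}(i) holds with
the same proof when some offsets are $-\infty$. Let $b^{R}$ be obtained from
$b$ by replacing $-\infty$ with $-R$. For each $\omega$,
Lemma~\ref{lem:local}(i) gives $M(b^{R})=M(b)$ and $\fopt(b^{R})=\fopt(b)$ for
all large $R$. Since $f(\cdot,b)\leq f(\cdot,b^{R})$, Fatou's lemma shows that
the expected suboptimality on $b$ is at most $\alpha$. By bounded convergence,
the privacy inequality holds for any two admissible databases that have the
same on pieces and whose finite offsets differ by at most~$1$. From now on we
use only admissible databases, with selector offset $0$.

\paragraph{Removing the noise from the walls}
Replacing each $w_{i}$ by $w_{i}+a_{i}^{T}v$, where $v=v(\omega)\in\cP$,
translates the unique minimizer by $-v$ and leaves $\hat{t}$ and $I$ unchanged.
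The map $\Phi$ can undo this translation. The slopes of the $2n$ walls are
linearly independent, so we may choose $v$ to make the noise on every wall
zero. We assume that this has been done.

\medskip
Write $w_{kj}$ for the noise on leaf $j$ of block $k$. For a nonempty
$S\subseteq\{1,\dots,N\}$, define
\[
W_{k}(S)=\max_{j\in S}w_{kj}.
\]
Let $\tilde{\varphi}_{k}$ be the block function of $b+w$, and $\hat{y}_{k}$ its
minimizer. Suppose that we turn on additional pieces $i$ in block $k$. We call
them \emph{hidden}, for a given $\omega$, if each satisfies
\[
(\gamma_{i}-\sigma)\hat{y}_{k}+b_{i}+w_{i}<\tilde{\varphi}_{k}(\hat{y}_{k}),
\]
where $\tilde{\varphi}_{k}$ and $\hat{y}_{k}$ refer to the database before the
change. By Lemmas~\ref{lem:local}(i) and~\ref{lem:blocks}, turning on hidden
pieces changes neither the answer of the solver nor the output of $M$.

\subsection{Accuracy confines the noise}

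If the noise on a set of leaves is very negative, the solver overlooks those
leaves. If it is very positive, the solver overlooks a wall. Post-processing
cannot repair either mistake.

\begin{lem}\label{lem:confine}
For every nonempty $S\subseteq\{1,\dots,N\}$ and every $H>0$,
\[
\frac{1}{n}\sum_{k=1}^{n}\Pb\bigl(|W_{k}(S)|>H\bigr)\leq\frac{32\alpha}{H}.
\]
\end{lem}
\begin{proof}
Use the selector $\sigma=1/2$. In a block function, the right wall then has
slope $1/2$, the left wall has slope $-3/2$, and the leaves have slopes in
$[-1/2,-1/4]$. The right wall is the only increasing piece, so it is active at
the minimizer $y^{*}$. Also,
$\varphi_{k}(y)-\min\varphi_{k}\geq|y-y^{*}|/4$.

Consider two configurations of a block, the second obtained from the first by
turning on more pieces. Suppose that the unperturbed minimizer is $0$ in the
first and at least $H$ in the second. Let $F_{k}$ be a set of seeds for which
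the added pieces are hidden in block $k$. Give each block one of the two
configurations, independently and uniformly. Fix the configurations of the
blocks other than $k$, and fix $\omega\in F_{k}$. The output is the same for
both configurations of block $k$, so the average of
$\varphi_{k}(y_{k})-\min\varphi_{k}$ over the two is at least $H/8$.
Therefore~\eqref{eq:blocks} gives
\begin{equation}
\alpha\geq\frac{1}{2n}\sum_{k}\frac{H}{8}\,\Pb(F_{k}).\label{eq:twopoint}
\end{equation}
We apply this to two pairs of configurations. Pieces not mentioned are off.

In the first pair, start with both walls at offset $0$, and add the leaves of
$S$ at offset $H$. The minimizer moves from $0$ to a point with
$y^{*}/2\geq(\gamma_{j}-1/2)y^{*}+H$ for $j\in S$, so $y^{*}\geq H$. The walls
carry no noise, and hence $\hat{y}_{k}=0$ and $\tilde{\varphi}_{k}(0)=0$ before
the change. The leaves are hidden when $W_{k}(S)<-H$.

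In the second pair, start with the right wall and the leaves of $S$ at offset
$0$, and add the left wall at offset $2H$. The minimizer moves from $0$ to a
point with $y^{*}/2\geq-3y^{*}/2+2H$, so $y^{*}\geq H$. Before the change,
$(1-\gamma_{j})\hat{y}_{k}\geq w_{kj}$ for all $j\in S$. If $W_{k}(S)>H$, then
$\hat{y}_{k}>H$. In that case $-3\hat{y}_{k}/2+2H<\hat{y}_{k}/2$, and the left
wall is hidden.

Adding the two resulting instances of~\eqref{eq:twopoint} proves the lemma.
\end{proof}

\subsection{Privacy spreads the noise}

Since $2n\leq d$, Lemma~\ref{lem:sign} applies. Let $s$ be the number that it
provides, and set
\[
H=Ls/400.
\]
The next lemma shows that neighboring groups of leaves must often receive
different noise, however close their slopes are. Its proof uses the walls to
show that post-processing cannot supply the privacy instead: a mechanism that
moves the solution far may cross a wall that the solver did not see.

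\begin{lem}\label{lem:spread}
Suppose that $\alpha\leq H/3000$. Let $S^{-},S^{+}$ be nonempty intervals in
$\{1,\dots,N\}$ with $\min S^{+}=\max S^{-}+1$. Then
\[
\frac{1}{n}\sum_{k=1}^{n}\Pb\Bigl(|W_{k}(S^{-})|\leq H,\ |W_{k}(S^{+})|\leq H,\
|W_{k}(S^{-})-W_{k}(S^{+})|\geq\frac{s}{2}\Bigr)\geq\frac{1}{40}.
\]
\end{lem}
\begin{proof}
Use the selector $\sigma=\eta(\max S^{-}+1/2)/N$. For $\theta\in\R^{n}$, define
$b(\theta)$ as follows. In block $k$, the leaves of $S^{-}$ have offset
$\theta_{k}$, the leaves of $S^{+}$ have offset $0$, and all other pieces are
off. In the block function, the former have slopes in $[-\eta,0)$ and the
latter have slopes in $(0,\eta]$.

Let $Q_{k}(\theta)=1$ if the coordinate $y_{k}$ of $M(b(\theta))$ is
nonnegative, and $Q_{k}(\theta)=-1$ otherwise. The mechanism $Q$ is
$(\epsilon,\delta)$-differentially private. Fix $\theta\in[-3s,3s]^{n}$ as in
Lemma~\ref{lem:sign}. Write $\Delta_{k}=W_{k}(S^{-})-W_{k}(S^{+})$, and define
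the event
\[
F_{k}=\bigl\{\theta_{k}Q_{k}(\theta)\leq-s,\ \ |W_{k}(S^{-})|\leq H,\ \
|W_{k}(S^{+})|\leq H,\ \ |\Delta_{k}|<s/2\bigr\}.
\]
We claim that $\Pb(F_{k})\leq4\alpha/H$. We may assume that
$|\theta_{k}|\geq s$, since $F_{k}$ is otherwise empty. Let $\tau$ be the sign
of $\theta_{k}$.

We first locate the perturbed minimizer. Consider the largest decreasing piece
of $\tilde{\varphi}_{k}$ minus its largest increasing piece. This function of
$y$ is decreasing and $\eta$-Lipschitz. It equals $\theta_{k}+\Delta_{k}$ at
$0$ and vanishes at $\hat{y}_{k}$. Moreover,
$\tilde{\varphi}_{k}(y)\geq W_{k}(S^{+})$ for $y\geq0$, and
$\tilde{\varphi}_{k}(y)\geq\theta_{k}+W_{k}(S^{-})$ for $y\leq0$. On $F_{k}$ we
thus have
\begin{equation}
\tau\hat{y}_{k}>\frac{s}{2\eta}=32nLs,\qquad
\tilde{\varphi}_{k}(\hat{y}_{k})\geq-3s-H.\label{eq:far}
\end{equation}

Now change block $k$ alone by turning on one wall at offset $\xi=nH+12s$. Use
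the left wall if $\tau=1$ and the right wall if $\tau=-1$. In the block
function, this wall is $\xi-\nu\tau y$ with $\nu=1+\tau\sigma\geq1/2$.
By~\eqref{eq:far}, its value at $\hat{y}_{k}$ on $F_{k}$ is less than
\[
nH+12s-16nLs\leq-3s-H.
\]
So the wall is hidden on $F_{k}$. The output is unchanged, and it still
satisfies $\tau y_{k}\leq0$.

At such a point, the new unperturbed block function is at least $\xi$. At
$y=2\tau\xi$, on the other hand, the wall is at most $0$ and the leaves are at
most $3s+2\eta\xi\leq\xi/2$. Applying~\eqref{eq:blocks} to the new database
gives $\alpha\geq\frac{1}{2n}\cdot\frac{\xi}{2}\,\Pb(F_{k})$. Since
$\xi\geq nH$, the claim follows.

Combining Lemma~\ref{lem:sign}, Lemma~\ref{lem:confine} for $S^{-}$ and
$S^{+}$, and the claim, the average probability in the statement is at least
\[
\frac{1}{20}-\frac{64\alpha}{H}-\frac{4\alpha}{H}
\geq\frac{1}{20}-\frac{68}{3000}\geq\frac{1}{40}.\qedhere
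\]
\end{proof}

\subsection{Summing over the tree}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $m\geq4n+2$. Let $L\geq1$ be the largest integer with
$n(2^{L}+2)+2^{L}\leq m$. Then $m<n(2^{L+2}+2)$, so
$1+m/d<2^{L+1}+2\leq2^{3L}$ and $L\geq\frac13\log(1+m/d)$.

Assume for a contradiction that $\alpha\leq H/3000$. Let $\overline{W}_{k}(S)$
be $W_{k}(S)$ clipped to $[-H,H]$. For $l=0,\dots,L$, partition
$\{1,\dots,N\}$ into consecutive intervals of length $2^{l}$. Let $\mu_{l}$ be
the average of $\E\overline{W}_{k}(S)$ over all blocks $k$ and all intervals $S$
of this partition. Clipping commutes with taking a maximum, so an interval $S$
with halves $S^{-}$ and $S^{+}$ satisfies
\[
\overline{W}_{k}(S)=\frac{\overline{W}_{k}(S^{-})+\overline{W}_{k}(S^{+})}{2}
+\frac{|\overline{W}_{k}(S^{-})-\overline{W}_{k}(S^{+})|}{2}.
\]
On the event in Lemma~\ref{lem:spread}, the last term is at least $s/4$. Hence
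$\mu_{l}\geq\mu_{l-1}+s/160$ for $l=1,\dots,L$. This gives
\[
\frac{Ls}{160}\leq\mu_{L}-\mu_{0}\leq2H=\frac{Ls}{200},
\]
which is a contradiction. Therefore $\alpha>Ls/(1.2\times10^{6})$. Since
$n\geq d/3$, we have $s\geq\kappa_{d}/(7500\epsilon)$, and the bound follows.

It remains to treat $d<m<4n+2$, where $\log(1+m/d)\leq\log4$. Use only the $2n$
walls, one selector with $\sigma=0$, and padding. Lemma~\ref{lem:blocks} and the
extension to admissible databases apply as before. Give the right and left
walls of block $k$ the offsets $-\theta_{k}$ and $\theta_{k}$, so that
$\varphi_{k}(y)=|y-\theta_{k}|$. Apply Lemma~\ref{lem:sign} to the signs of the
output coordinates $y_{k}$. Together with~\eqref{eq:blocks}, it gives
$\alpha\geq s/40$, which completes the proof.
\end{proof}

\begin{rem}
The proof evaluates the solver only on problems that have a unique minimizer.
The lower bound therefore does not depend on the rule used to break ties.
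\end{rem}

\section{Privacy-preserving mechanisms}

This section shows that data perturbation alone attains the lower bound.
Neither mechanism below post-processes the solution, and neither noise
distribution depends on the slopes or on $\cP$. Throughout, $r=d+1$.

\subsection{Correlated exponential noise}

Algorithm~\ref{alg:pure} combines the one-sided shift argument for report noisy
max~\cite{dr} with the $\ell_{\infty}$ noise of~\cite{ht,su16}.

\begin{algorithm}[H]
\begin{enumerate}
\item Set $\lambda=\epsilon/(4r)$. Draw $w\in[0,\infty)^{m}$ with density
proportional to
\[
\exp\Bigl(-\lambda\sum_{i}w_{i}-\lambda r\max_{i}w_{i}\Bigr).
\]
\item Output the minimizer $\hat{x}$ in $\Sol(b+w)$.
\end{enumerate}
\caption{$\epsilon$-differentially private data perturbation.\label{alg:pure}}
\end{algorithm}

\begin{thm}\label{thm:pure}
For every problem~\eqref{eq:problem} and every $\epsilon>0$,
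Algorithm~\ref{alg:pure} is $\epsilon$-differentially private. Its expected
suboptimality is at most
\[
\frac{4(d+1)b_{\max}}{\epsilon}\log\Bigl(1+\frac{m}{d+1}\Bigr).
\]
\end{thm}
\begin{proof}
Let $b,b'$ be adjacent. Subtracting $1$ from all entries of $b'$ does not
change the output, so we may assume that $h=b-b'\in[0,2]^{m}$. Fix a set $S$
with $|S|\leq r$. Let $w'_{i}=w_{i}+h_{i}$ for $i\in S$, and $w'_{i}=w_{i}$
otherwise. The vector $b'+w'$ equals $b+w$ on $S$ and is no larger elsewhere.
If the active set for $b+w$ is $S$, then Lemma~\ref{lem:local}(i) gives
$\Sol(b'+w')=\Sol(b+w)$. The map $w\mapsto w'$ is a translation, and the
density at $w'$ is at least $e^{-2\lambda|S|-2\lambda r}\geq e^{-\epsilon}$
times the density at $w$. Thus
\[
\Pb_{b}(I=S,\ \hat{x}\in\cR)\leq e^{\epsilon}\,\Pb_{b'}(I=S,\ \hat{x}\in\cR).
\]
Summing over $S$ and using Lemma~\ref{lem:local}(ii) proves privacy.

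For the suboptimality, sort the noise as $w_{(1)}\geq\dots\geq w_{(m)}$. Put
$e_{k}=w_{(k)}-w_{(k+1)}$, with $w_{(m+1)}=0$. The exponent of the density is
$-\lambda\sum_{k}(k+r)e_{k}$, so the $e_{k}$ are independent exponential
variables with rates $\lambda(k+r)$. Consequently,
\[
\E\max_{i}w_{i}=\sum_{k=1}^{m}\frac{1}{\lambda(k+r)}
\leq\frac{1}{\lambda}\log\Bigl(1+\frac{m}{r}\Bigr),
\]
and~\eqref{eq:range} completes the proof.
\end{proof}

The proof also shows how to sample the noise: draw the $e_{k}$, form their tail
sums, and permute these uniformly at random.

\subsection{Noise on two scales}

For $\delta>0$, Algorithm~\ref{alg:approx} uses two kinds of noise. The coarse
noise leaves, with high probability, only $O(d)$ pieces close to being active at
the output. The fine noise protects the offsets of those pieces.

\begin{algorithm}[H]
\begin{enumerate}
\item Set $\ell=\log(3/\delta)$, $B=320\sqrt{r\ell}/\epsilon$, and
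$K=\lceil\log_{2}(m/r)\rceil$.
\item Draw independent levels $G_{1},\dots,G_{m}\in\{0,\dots,K\}$ with
$\Pb(G_{i}\geq k)=2^{-k}$ for $0\leq k\leq K$.
\item Draw a width $\rho$ equal to $B$ plus an exponential variable of rate
$\epsilon/2$. Given $\rho$, draw $U_{1},\dots,U_{m}$ independently from the
density
\[
p_{\rho}(u)=\frac{3}{2\rho^{3}}\,(\rho-|u|)_{+}^{2}.
\]
\item Set $w_{i}=6BG_{i}+U_{i}$, and output the minimizer $\hat{x}$ in
$\Sol(b+w)$.
\end{enumerate}
\caption{$(\epsilon,\delta)$-differentially private data
perturbation.\label{alg:approx}}
\end{algorithm}

Bounded noise whose density vanishes at the endpoints was used by Dagan and
Kur~\cite{dk}. The random width plays the role of the noisy threshold in the
sparse vector technique~\cite{dr}. Paying only for the pieces near a threshold
is in the spirit of target charging~\cite{cl}. Here the relevant pieces are not
revealed in sequence, so we use a change of measure instead. It is an
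elementary analogue of the Markov property of stopping sets~\cite{lm}. The
count of nearly active pieces is in the style of Clarkson and Shor~\cite{cs}.

\begin{thm}\label{thm:approx}
Let $m>d$, $0<\epsilon\leq1$, and $e^{-d}\leq\delta<1$. For every
problem~\eqref{eq:problem}, Algorithm~\ref{alg:approx} is
$(\epsilon,\delta)$-differentially private. Its expected suboptimality is at
most
\[
\frac{960\,b_{\max}}{\epsilon}\sqrt{(d+1)\log(3/\delta)}\,
\Bigl(2\Bigl\lceil\log_{2}\frac{m}{d+1}\Bigr\rceil+1\Bigr).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

\subsection{Results and discussions}

The preceding theorems together answer Problem~\ref{prob:main}.

\begin{thm}\label{thm:tight}
For $m>d\geq2$, $0<\epsilon\leq1$, and $0\leq\delta\leq\epsilon^{2}/(30d)$,
\[
\mathcal{E}(d,m,\epsilon,\delta)=\Theta\Bigl(\frac{b_{\max}}{\epsilon}
\min\bigl\{d,\sqrt{d\log(1/\delta)}\bigr\}\log\Bigl(1+\frac{m}{d}\Bigr)\Bigr),
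\]
with absolute implied constants.
\end{thm}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. If $\delta<e^{-d}$, then
$\kappa_{d}=d$, and the upper bound is Theorem~\ref{thm:pure}. Otherwise it
follows from Theorem~\ref{thm:approx}, because
$\log(3/\delta)\leq2\log(1/\delta)$ for $\delta\leq1/3$.
\end{proof}

In the setting $\delta=0$ of~\cite{htp}, the best guarantee for single-solve
mechanisms is of order $d\log(1+m/d)\,b_{\max}/\epsilon$. On the problem of
Theorem~\ref{thm:lower}, the exponential mechanism achieves
$2db_{\max}/\epsilon$ by Lemma~\ref{lem:exp}. The logarithmic factor is
therefore a cost of the single-solve architecture, and privacy alone does not
require it. For $d=2$, the exponential mechanism has error at most
$4b_{\max}/\epsilon$ for every $m$, while the error of the best single-solve
mechanism grows like $\log m$. For $m=2^{d}$, the two errors are $O(d)$ and
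$\Theta(d^{2})$ in units of $b_{\max}/\epsilon$.

\section{Conclusions}

This paper determines how far data and solution perturbation can be improved
for piecewise affine minimization, in the worst case over the public data and
in the parameter range of Theorem~\ref{thm:tight}. Keeping the perturbed data
secret reduces the dependence on the number of pieces to a factor
$\log(1+m/d)$. No correlation in the noise and no post-processing of a single
solve removes that factor.

The constants have not been optimized. The hard problem has an unbounded
constraint set, so the lower bound does not exclude better guarantees that
depend on a small diameter. It also does not cover $d=1$, perturbation of the
slopes, or repeated calls to the solver. How many calls are needed to match the
exponential mechanism is left open.

\begin{thebibliography}{99}\small
\bibitem{bst} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk
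minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.
\bibitem{bbdh} A.~Benvenuti, B.~Bialy, M.~Dennis, and M.~Hale. Differentially
private linear programming: Reduced sub-optimality and guaranteed constraint
satisfaction. arXiv:2501.19315, 2025.
\bibitem{buv} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the
price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem{cs} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in
computational geometry, II. \emph{Discrete \& Computational Geometry}, 4, 1989.
\bibitem{cl} E.~Cohen and X.~Lyu. The target-charging technique for privacy
analysis across interactive computations. In \emph{NeurIPS}, 2023.
\bibitem{dk} Y.~Dagan and G.~Kur. A bounded-noise mechanism for differential
privacy. In \emph{COLT}, 2022.
\bibitem{durfee} D.~Durfee and R.~Rogers. Practical differentially private
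top-$k$ selection with pay-what-you-get composition. In \emph{NeurIPS}, 2019.
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise
to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{dr} C.~Dwork and A.~Roth. The algorithmic foundations of differential
privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9, 2014.
\bibitem{dssuv} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust
traceability from trace amounts. In \emph{FOCS}, 2015.
\bibitem{ennv} A.~Ene, H.~L. Nguyen, T.~D. Nguyen, and A.~Vladu. Solving linear
programs with differential privacy. arXiv:2507.10946, 2025.
\bibitem{gkm} B.~Ghazi, R.~Kumar, and P.~Manurangsi. On avoiding the union bound
when answering multiple differentially private queries. In \emph{COLT}, 2021.
\bibitem{htp} S.~Han, U.~Topcu, and G.~J. Pappas. Differentially private convex
optimization with piecewise affine objectives. arXiv:1403.6135, 2014.
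\bibitem{ht} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In
\emph{STOC}, 2010.
\bibitem{hrru} J.~Hsu, A.~Roth, T.~Roughgarden, and J.~Ullman. Privately solving
linear programs. In \emph{ICALP}, 2014.
\bibitem{hnr} H.~B. Hu, D.~Nguyen, and M.~A. Rahimian. Matching under metric
privacy. arXiv:2611.31208, 2026.
\bibitem{kv} A.~T. Kalai and S.~Vempala. Simulated annealing for convex
optimization. \emph{Mathematics of Operations Research}, 31, 2006.
\bibitem{kmmst} H.~Kaplan, Y.~Mansour, S.~Moran, U.~Stemmer, and N.~Tur. On
differentially private linear algebra. In \emph{STOC}, 2025.
\bibitem{lm} G.~Last and I.~Molchanov. Poisson hulls. arXiv:2212.02150, 2022.
\bibitem{mt} F.~McSherry and K.~Talwar. Mechanism design via differential
privacy. In \emph{FOCS}, 2007.
\bibitem{mn} M.~Menart and A.~Nikolov. On the gradient complexity of private
optimization with private oracles. arXiv:2511.13999, 2025.
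\bibitem{msvv} A.~Mu\~noz Medina, U.~Syed, S.~Vassilvitskii, and E.~Vitercik.
Private optimization without constraint violations. In \emph{AISTATS}, 2021.
\bibitem{nrvw} S.~Neel, A.~Roth, G.~Vietri, and Z.~S. Wu. Oracle efficient
private non-convex optimization. In \emph{ICML}, 2020.
\bibitem{prwz} R.~Pagh, L.~Retschmeier, H.~Wu, and H.~Zhang. Optimal bounds for
private minimum spanning trees via input perturbation. In \emph{PODS}, 2025.
\bibitem{su16} T.~Steinke and J.~Ullman. Between pure and approximate
differential privacy. \emph{Journal of Privacy and Confidentiality}, 7(2), 2016.
\bibitem{su17} T.~Steinke and J.~Ullman. Tight lower bounds for differentially
private selection. In \emph{FOCS}, 2017.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:sign}}\label{app:sign}
\begin{proof}
Suppose first that $n<625$. Let $g=\lfloor1/\epsilon\rfloor$ and $s=g/2$, so
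that $s\geq1/(4\epsilon)\geq\kappa_{n}/(2500\epsilon)$. Let $p^{\pm}$ be the
expected fraction of wrong signs on the input $\pm(s,\dots,s)$.
Averaging~\eqref{eq:group} over the coordinates gives
$1-p^{+}\leq ep^{-}+e/60$. Hence $\max\{p^{+},p^{-}\}\geq1/4$.

Now let $n\geq625$, and define
\[
A=\min\Bigl\{\frac{n}{625},\frac{\log(1/\delta)}{4}\Bigr\},\qquad
g=\Bigl\lceil\frac{A}{\epsilon}\Bigr\rceil,\qquad
T=\Bigl\lfloor\frac{1}{25}\sqrt{\frac{n}{A}}\Bigr\rfloor,\qquad s=gT.
\]
We have $A\geq1$ because $\delta\leq1/60$, and also $T\geq1$. It follows that
$s\geq\sqrt{nA}/(50\epsilon)\geq\kappa_{n}/(1250\epsilon)$. Moreover,
$g\epsilon\leq2A$ and
$e^{g\epsilon}\delta/\epsilon\leq\sqrt{\delta}/\epsilon\leq n^{-1/2}$.

Draw $X_{k}$ uniformly from $\{-2T,\dots,2T\}$ and $h_{k}$ uniformly from
$\{-1,1\}$, all independently. Put $X'=X+h$ and
$\phi(x)=\min\{1,(2-|x|/T)_{+}\}$. We bound the expectation of
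\[
Z=\sum_{k=1}^{n}\phi(X_{k})\,h_{k}\,Q_{k}(gX')
\]
from both sides.

If $Q(gX')$ is replaced by $Q(gX)$, then $h$ is independent of everything else
in the sum, and Hoeffding's inequality applies. Using~\eqref{eq:group}
conditionally on $(X,h)$, we obtain
\[
\Pb(Z\geq u)\leq e^{2A-u^{2}/(2n)}+n^{-1/2}\qquad(u\geq0).
\]
Since $Z\leq n$, integrating this bound from $2\sqrt{nA}$ to $n$ gives
\begin{equation}
\E Z\leq2\sqrt{nA}+\sqrt{\pi n/2}+\sqrt{n}\leq5\sqrt{nA}\leq\frac{n}{5T}.
\label{eq:Zupper}
\end{equation}

For integers $x$, write $\phi(x-1)-\phi(x+1)=\operatorname{sign}(x)\psi(x)$,
with $\psi(0)=0$. Then $0\leq\psi\leq2/T$ and $\sum_{x}\psi(x)=4$, and $\psi$
is supported on $T\leq|x|\leq2T$. For these $x$ we have
$\Pb(X'_{k}=x)\geq1/(2(4T+1))$. Let $p_{k}=\Pb(X'_{k}Q_{k}(gX')\leq-T)$. Given
$X'_{k}$, the output is independent of $(X_{k},h_{k})$. Therefore
\begin{align*}
\E\bigl[\phi(X_{k})h_{k}Q_{k}(gX')\bigr]
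&=\frac{1}{2(4T+1)}\sum_{x}\psi(x)
\Bigl(1-2\Pb\bigl(Q_{k}(gX')\neq\operatorname{sign}(x)\mid X'_{k}=x\bigr)\Bigr)\\
&\geq\frac{2}{4T+1}-\frac{4p_{k}}{T}\geq\frac{1}{T}\Bigl(\frac25-4p_{k}\Bigr).
\end{align*}
Summing over $k$ and comparing with~\eqref{eq:Zupper} yields
$\frac1n\sum_{k}p_{k}\geq1/20$. Some realization $\theta$ of $gX'$ thus
satisfies the required inequality, and
$\norm{\theta}_{\infty}\leq g(2T+1)\leq3s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}
\begin{proof}
By~\eqref{eq:range}, the expected suboptimality is at most
$6BK+2\E\rho\leq(6K+3)B$, which is the stated bound.

For privacy, note that $1\leq\ell\leq2r$ and $B\geq320$. Fix adjacent $b,b'$,
put $h=b-b'$, and fix $\rho\in[B,2B]$. Let $\Pb$ describe the algorithm on $b$
with width $\rho$, and let $\Pb'$ describe it on $b'$ with width $\rho+1$.
Expectations are taken under $\Pb$. In both experiments, write the perturbed
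offsets as
\[
c_{i}=b_{i}+6BG_{i}+V_{i}.
\]
The $V_{i}$ are independent of each other and of $G$. They have density
$p=p_{\rho}$ under $\Pb$, and density $p'_{i}(v)=p_{\rho+1}(v+h_{i})$ under
$\Pb'$. All these densities are supported in $(-3B,3B)$. Define
\[
X_{i}=\log\frac{p(V_{i})}{p'_{i}(V_{i})},\qquad
J=\{i:a_{i}^{T}\hat{x}+b_{i}+6BG_{i}+3B\geq\hat{t}\},
\]
where $(\hat{x},\hat{t},I)=\Sol(c)$. Note that $I\subseteq J$.

\medskip\noindent\emph{Step 1: the privacy loss of one piece.}
We show that
\begin{equation}
\E e^{qX_{i}}\leq\exp(700q^{2}/B^{2})\qquad\text{for }1\leq q\leq B/3.
\label{eq:mgf}
\end{equation}
Let $\zeta(v)=(\rho-|v|)_{+}$ and $\zeta'(v)=(\rho+1-|v+h_{i}|)_{+}$. With
norms in $L^{2}(\R)$, we have $\sqrt{p}=\zeta/\norm{\zeta}$ and
$\sqrt{p'_{i}}=\zeta'/\norm{\zeta'}$. Since $0\leq\zeta'-\zeta\leq2$, the
support of $p$ lies in that of $p'_{i}$, and
\[
\Lambda:=p/p'_{i}\leq(1+1/\rho)^{3}\leq e^{3/B}.
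\]
Furthermore,
\[
\bigl\lVert\sqrt{p}-\sqrt{p'_{i}}\bigr\rVert^{2}
\leq\frac{4\norm{\zeta-\zeta'}^{2}}{\norm{\zeta'}^{2}}
\leq\frac{4\cdot8(\rho+1)}{2(\rho+1)^{3}/3}\leq\frac{48}{B^{2}}.
\]
As $(1+\sqrt{\Lambda})^{2}\leq5$, this gives
$\int(\Lambda-1)^{2}p'_{i}\leq240/B^{2}$. By Taylor's theorem and
$e^{3(q-1)/B}\leq e$,
\[
\Lambda^{q+1}\leq1+(q+1)(\Lambda-1)+eq^{2}(\Lambda-1)^{2}.
\]
Integrating against $p'_{i}$ gives $\E e^{qX_{i}}\leq1+240eq^{2}/B^{2}$, which
implies~\eqref{eq:mgf}.

\medskip\noindent\emph{Step 2: the size of $J$.}
Condition on $V$ under $\Pb$. By Lemma~\ref{lem:local}(ii), almost surely
$|I|\leq r$ for all of the finitely many values of $G$. Consider one possible
answer $(\hat{x},\hat{t},I)$ of the solver. By Lemma~\ref{lem:local}(i), the
vectors $G$ that produce it form a product set $\prod_{i}C_{i}$. For $i\in I$,
the set $C_{i}$ is a singleton. For $i\notin I$, it is $\{0,\dots,g_{i}\}$,
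where $g_{i}\leq K$ is the largest level that keeps piece $i$ strictly below
$\hat{t}$ at $\hat{x}$. These product sets partition $\{0,\dots,K\}^{m}$.

If $i\in J\setminus I$, then $G_{i}=g_{i}$. Indeed, one more level would raise
the value of the piece at $\hat{x}$ to at least $\hat{t}-3B+6B-2B>\hat{t}$.

Let $\pi$ be the distribution of a level, and let $\pi'$ be the equal mixture
of $\pi$ and the point mass at $0$. For $i\in I$ we have
$\frac32\pi(C_{i})\leq3\pi'(C_{i})$. For $i\notin I$,
\[
\pi(C_{i})+\tfrac12\pi(g_{i})=
\begin{cases}
1-2^{-g_{i}-2}=\pi'(C_{i}), & g_{i}<K,\\
1+2^{-K-1}\leq\bigl(1+\frac{r}{2m}\bigr)\pi'(C_{i}), & g_{i}=K.
\end{cases}
\]
The contribution of this product set to $\E[(3/2)^{|J|}\mid V]$ is thus at most
$3^{r}e^{r/2}\prod_{i}\pi'(C_{i})$. Summing over the partition gives
$\E(3/2)^{|J|}\leq5^{r}$. By Markov's inequality,
\begin{equation}
\Pb(|J|>9r)\leq\bigl(5\,(2/3)^{9}\bigr)^{r}\leq e^{-2r}\leq\delta/3.
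\label{eq:J}
\end{equation}

\medskip\noindent\emph{Step 3: only the pieces in $J$ contribute.}
Now condition on $G$. If $J=S$, then changing the $V_{i}$ with $i\notin S$
within $(-3B,3B)$ keeps those pieces strictly below $\hat{t}$ at $\hat{x}$. By
Lemma~\ref{lem:local}(i), it changes neither $\Sol(c)$ nor $J$. Hence the
events $\{J=S\}$ and $\{J=S,\ \hat{x}\in\cR\}$ depend only on
$(V_{i})_{i\in S}$. This has two consequences.

First, the likelihood ratio of $(V_{i})_{i\in S}$ is
$\exp(\sum_{i\in S}X_{i})$. Summing over $S$ and averaging over $G$ gives
\begin{equation}
\Pb(\hat{x}\in\cR)\leq e^{\epsilon/2}\,\Pb'(\hat{x}\in\cR)
+\Pb\Bigl(\sum_{i\in J}X_{i}>\frac{\epsilon}{2}\Bigr).\label{eq:loss}
\end{equation}

Second, reweight the distribution of each $V_{i}$ by
$e^{qX_{i}}/\E e^{qX_{i}}$. The probabilities of the events $\{J=S\}$ sum to
one under the resulting product distribution. In the term for $S$, the weights
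with $i\notin S$ integrate to one. Therefore
\[
\E\prod_{i\in J}\frac{e^{qX_{i}}}{\E e^{qX_{i}}}=1.
\]
Take $q=4\ell/\epsilon$, which lies in $[1,B/3]$. By~\eqref{eq:mgf} and
Markov's inequality,
\[
\Pb\Bigl(\sum_{i\in J}X_{i}>\frac{\epsilon}{2},\ |J|\leq9r\Bigr)
\leq\exp\Bigl(-\frac{q\epsilon}{2}+\frac{6300\,q^{2}r}{B^{2}}\Bigr)
\leq e^{-\ell}=\frac{\delta}{3}.
\]
Together with~\eqref{eq:J} and~\eqref{eq:loss}, this shows that
\begin{equation}
\Pb(\hat{x}\in\cR)\leq e^{\epsilon/2}\,\Pb'(\hat{x}\in\cR)+2\delta/3.
\label{eq:fixedwidth}
\end{equation}

\medskip\noindent\emph{Step 4: averaging over the width.}
The width exceeds $2B$ with probability $e^{-\epsilon B/2}\leq\delta/3$. Its
density at any $\rho\geq B$ is $e^{\epsilon/2}$ times its density at $\rho+1$.
Integrating~\eqref{eq:fixedwidth} over $\rho\in[B,2B]$ against this density
shows that the algorithm is $(\epsilon,\delta)$-differentially private.
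\end{proof}

\end{document}
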